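# Pinning to the spinodal in the training of Energy-based models

Claude

*Autonomous unpublished manuscript*

## Abstract

Once a Restricted Boltzmann Machine (RBM) has gone through its first learning transition, it displays hysteresis. Its gradient is usually estimated with persistent Markov chains, which are subject to this hysteresis, and the biases act on these chains as a field. We ask where on its own hysteresis loop training leaves the machine. We solve the problem in the high-dimensional limit for the Binary-Gaussian RBM with one hidden node, trained by persistent contrastive divergence on Mattis data whose two lumps have unequal weights. We prove that the parameters miss the critical point, reach the spinodal line tangentially, and then never leave it. They converge to an explicit point at the edge of the loop. The limit is the same for every subexponential sampling budget, provided that the learning rate is small and the chains are numerous. The final chains match the first two moments of the data, yet the equilibrium measure of the machine is concentrated on the *less* frequent lump. The error in the parameters stays of order one however small the imbalance of the data.

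## 1 Introduction

Energy-based models describe data by a Boltzmann distribution, so their training can be studied as the evolution of a physical system. Bachtis, Biroli, Decelle and Seoane [1] showed that an RBM acquires the modes of a dataset through a cascade of phase transitions. Their theory uses the exact gradient, symmetric data and no biases, and it predicts a passage through a mean-field critical point. In their experiments they freeze a machine after its first transition, sweep an external field, and record a hysteresis loop.

The machines in those experiments were trained with biases and with persistent contrastive divergence (PCD) [3]. A field is therefore already present during training, since the bias is adjusted at every step to correct the mean of the persistent chains. These chains also cannot change lump unless the field reaches the edge of the loop. This suggests a question: **where on its own hysteresis loop does training leave the machine?** For Mattis data, maximum likelihood would leave it at the center, where the two lumps coexist.

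We prove that PCD leaves it at the edge. At first all the chains follow the majority lump. To send some of them to the other lump, training must bring the majority lump to its limit of stability, the *spinodal*. As the weights grow, more chains have to be sent, so the field is never released. We obtain the whole trajectory and prove that the stochastic algorithm converges to it, for all lump positions and all unequal lump weights.

## 2 Related work

The early dynamics of RBMs was connected to their phase diagram in [2], and the cascade of transitions was analyzed in [1]. A solvable spherical model has since been developed in [10]. At fixed system size, persistent training with suitably decreasing steps is covered by stochastic approximation theory [4]. That theory does not describe the limit considered here, in which the mixing time outgrows the training time.

It is known that poorly mixed chains can spoil the learned equilibrium [5, 6]. Béreux et al. [7] observed that PCD on two clusters produces free-energy wells of very different depths, and trajectory-based samplers were designed in response to such difficulties [8]. The closest analytical result is that of Carbone et al. [9]. They explain the mode collapse of PCD on a Gaussian mixture when walkers do not jump between the modes. In our problem the lumps are created by training, and chains do pass from one to the other. This transfer selects the final machine. To our knowledge, neither the pinning of PCD to the spinodal nor its limiting trajectory has been identified before.

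Populations of bistable units with a prescribed mean have been studied as models of batteries [11–13]. Herrmann, Niethammer and Velázquez derived a hysteretic limit rigorously for exponentially slow driving [13]. For algebraically slow driving, their formal analysis places the transfer of mass at the edge of the loop [12]. That picture is a precedent for ours. In their setting the field enforces the mean instantly and the double well is otherwise fixed. In PCD the field is the time integral of a mismatch, and the double well is itself being learned. The field can therefore overshoot, and most of our proof consists in excluding this. The tangential contact that we find is a folded node in the terminology of [14].

## 3 Definition of the model

We use the Binary-Gaussian RBM of [1], with visible biases added. It has $N$ visible nodes $v_i=\pm1$ and one hidden node $h\in\mathbb R$:

$$p(\mathbf v,h)\propto\exp\Big(h\sum_i w_iv_i+\sum_i b_iv_i-\frac{Nh^2}{2}\Big).$$

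A Gibbs step draws $h$ from a Gaussian with mean $H(\mathbf v)=N^{-1}\sum_iw_iv_i$ and variance $1/N$. It then draws independent spins with means $\tanh(w_ih+b_i)$.

We gauge the Mattis pattern to $(1,\dots,1)$ and write $m=N^{-1}\sum_iv_i$. The data distribution $\mathcal D$ is any permutation-invariant law such that

$$\langle m\rangle_{\mathcal D}\to\mu,\qquad \langle m^2\rangle_{\mathcal D}\to q,\qquad 0<\mu<\sqrt q<1 .$$

The main example is the Mattis model $p_{\mathcal D}\propto\exp(N\beta_{\mathcal D}m^2/2+h_{\mathcal D}m)$, with fixed $\beta_{\mathcal D}>1$ and $h_{\mathcal D}>0$. It has two lumps at $\pm m_0$, with weights $p>1/2$ and $1-p$, so that $q=m_0^2$ and $\mu=(2p-1)m_0$. It is represented exactly by the RBM with $w_i=\sqrt{\beta_{\mathcal D}}$ and $b_i=h_{\mathcal D}/N$.

PCD keeps $R$ chains. At each update it advances every chain by $k$ Gibbs steps and sets

$$w_i\leftarrow w_i+\epsilon\big(\langle v_iH\rangle_{\mathcal D}-\langle v_iH\rangle_{\rm ch}\big),\qquad b_i\leftarrow b_i+\epsilon\big(\langle v_i\rangle_{\mathcal D}-\langle v_i\rangle_{\rm ch}\big),\tag{1}$$

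where $\langle\cdot\rangle_{\rm ch}$ is the average over the chains. The training time after $n$ updates is $t=n\epsilon$. We start from $b_i=0$ and aligned weights $w_i=w_0\in(0,1)$, with arbitrary initial chains. The hyperparameters may depend on $N$ in any way such that

$$\epsilon\le N^{-12},\qquad R\to\infty,\qquad \log(kR/\epsilon)=o(N).\tag{2}$$

Any $k\ge1$ compatible with (2) is allowed.

When $w_i=\sqrt\beta$ and $b_i=b$ for all $i$, a Gibbs step acts on $m$, up to small noise, as the map

$$T_\theta(m)=\tanh(\beta m+b),\qquad\theta=(\beta,b).$$

For $\beta>1$ define

$$x_s(\beta)=\sqrt{1-1/\beta},\qquad b_s(\beta)=\operatorname{artanh}x_s-\beta x_s<0,\qquad d=b-b_s(\beta).$$

If $b<0$, then $T_\theta$ has a unique negative fixed point $y$, which is attracting. It has two, one or no positive fixed points according as $d>0$, $d=0$ or $d<0$, and we call the largest one $x$. The line $d=0$ is the spinodal: it is the edge of the hysteresis loop, where the upper lump disappears. Note that $b_s'=-x_s$.

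## 4 Theory of persistent training on two unequal lumps

We first construct the limiting trajectory and then state the convergence theorem. The remaining proofs are in the Supplementary Information (SI).

### 4.1 Reaching the spinodal with a single lump

While all the chains sit at one attracting fixed point $x$, Eq. (1) becomes

$$\dot\beta=2\beta(q-x^2),\qquad \dot b=\mu-x,\qquad b=\operatorname{artanh}x-\beta x.\tag{3}$$

Let $S=(1-x^2)^{-1}-\beta$, so that $1/S=\partial x/\partial b$ is the susceptibility of the lump. Differentiating the last equation in (3) gives

$$S\dot x=G,\qquad G=\dot b+x\dot\beta .$$

On the spinodal, $S=0$ and $G=\dot d$.

**Proposition 1.** *Start (3) from $\beta=w_0^2$ and $b=x=0$. Then $x$ and $\beta$ increase until a finite time $t_c$ at which $S$ vanishes. At that time $G=0$, $\dot\beta>0$ and $x_c:=x(t_c)>\mu$. In particular, the spinodal is reached tangentially.*

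*Proof.* Here $G=\mu-x+2\beta x(q-x^2)$. It is positive initially and negative at $x=\sqrt q$. At a first zero of $G$ with $S>0$, we would have $0<x<\sqrt q$ and $\dot x=0$. Then $\dot G=4\beta x(q-x^2)^2>0$, which is impossible. So $G>0$ and $x<\sqrt q$ as long as $S>0$, and both $x$ and $\beta$ increase.

If $S$ never vanished, $\beta$ would stay below $1/(1-q)$. This forces $x\to\sqrt q$, contradicting $G>0$. Hence $t_c<\infty$.

If $G(t_c)>0$, then $\dot S=2xG/[S(1-x^2)^2]-\dot\beta$ would be positive just before $t_c$, which is impossible. Thus $G(t_c)=0$. It follows that $x_c<\sqrt q$, that $\dot\beta>0$, and that $x_c=\mu+x_c\dot\beta>\mu$. ∎

### 4.2 Learning the second lump by sliding along the spinodal

If a fraction $\rho$ of the chains sits at $y$ and the rest at $x$, the velocities are

$$\dot\beta=\nu:=2\beta\big[q-(1-\rho)x^2-\rho y^2\big],\qquad \dot b=\eta:=\mu-(1-\rho)x-\rho y.\tag{4}$$

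As before we put $G=\eta+x\nu$. We parametrize the spinodal by $x\in(0,1)$ and write $Y(x)=-y$ on it. Lemma A.1 shows that $Y$ increases and that $x<Y<1$. Consequently $2\beta x(Y-x)<2x/(1+x)<1$, and

$$B:=\partial_\rho G=(x+Y)\big[1-2\beta x(Y-x)\big]>0.\tag{5}$$

Moving chains to the lower lump thus pushes the parameters back from the spinodal. Exactly one value of $\rho$ makes the motion tangent to it.

To find that value, note that a law supported on $\{x,y\}$ satisfies $\langle m^2\rangle=(x+y)\langle m\rangle-xy$. The equation $G=0$ then gives $\nu=\nu_s(x)$ and $\rho=\rho_s(x)$, where

$$\nu_s(x)=\frac{q-\mu^2-(x-\mu)(Y+\mu)}{(1-x^2)/2-x(Y-x)},\qquad \rho_s(x)=\frac{x-\mu-x\nu_s(x)}{x+Y}.\tag{6}$$

The denominator of $\nu_s$ is positive. Its numerator decreases on $(\mu,1)$ and vanishes at the unique solution $x_*$ of

$$(x_*-\mu)\big(Y(x_*)+\mu\big)=q-\mu^2.\tag{7}$$

Proposition 1 gives $\rho_s(x_c)=0$ and $\nu_s(x_c)>0$, so $x_c<x_*$.

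We define the **limiting trajectory** by (3), with $\rho=0$, for $t\le t_c$. For $t\ge t_c$ we define it by

$$\dot\beta=\nu_s(x),\qquad x=x_s(\beta),\qquad b=b_s(\beta),\qquad\rho=\rho_s(x).\tag{8}$$

Along (8), $x$ increases to $x_*$. By Lemma A.2, $\rho$ also increases and stays below 1.

**Theorem 2.** *Assume (2) and fix $t_{\max}<\infty$. As $N\to\infty$, the parameters of the PCD algorithm (1) satisfy*

$$\sup_{t\le t_{\max}}\ \max_i\Big(\big|w_i(t)-\sqrt{\beta(t)}\big|+\big|b_i(t)-b(t)\big|\Big)\to0$$

*in probability, where $(\beta(t),b(t))$ is the limiting trajectory. For each $t>0$, the empirical law of the magnetizations of the chains converges in probability to $\delta_{x(t)}$ if $t\le t_c$, and to $(1-\rho(t))\delta_{x(t)}+\rho(t)\delta_{y(t)}$ if $t>t_c$. As $t\to\infty$, the limiting trajectory converges to*

$$\beta_*=\frac1{1-x_*^2},\qquad b_*=\operatorname{artanh}x_*-\beta_*x_*<0,\qquad \rho_*=\frac{x_*-\mu}{x_*+Y(x_*)}.$$

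The difficulty is that chains which leave the upper lump do not return, while the field reacts only gradually. An avalanche could transfer too many chains and throw the machine back inside the loop. We show that an avalanche cannot occur at a tangential contact (SI D). We then show that every contact is tangential (SI E), using an inequality that holds for all $\mu$ and $q$ (SI A).

## 5 Analysis of the trained machine

**Corollary 3.** *There is a time $t_b\in(0,t_c)$ such that $b>0$ on $(0,t_b)$ and $b<0$ after $t_b$. The following hold as $N\to\infty$.*

1. *The equilibrium law of $m$ concentrates at $x(t)>0$ for $0<t<t_b$, and at $y(t)<0$ for $t>t_b$. The trajectory never meets the critical point $(\beta,b)=(1,0)$.*
2. *For Mattis data, the Kullback–Leibler divergence per site from the data to the machine tends to a positive constant when $N\to\infty$ and then $t\to\infty$.*
3. *The susceptibility $1/S$ of the upper lump is at least $1/(\beta(t_c)-\beta(t))$ before $t_c$, and it is infinite for all $t\ge t_c$.*

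*Proof.* Before $t_c$ we have $\dot b=\mu-x$, and $x$ increases through $\mu$. So $b$ first rises and then falls, and from $t_c$ on it equals $b_s<0$. This defines $t_b$. At $t_b$ there is a positive fixed point in zero field, so $\beta>1$.

The equilibrium law of $m$ concentrates at the maximizer of $f(m)=\beta m^2/2+bm+s(m)$, where $s$ is the entropy of a spin with mean $m$. For $b\neq0$, this maximizer is the unique fixed point with the sign of $b$. This proves (1).

For (2), the divergence per site tends to $f(y)-pf(m_0)-(1-p)f(-m_0)$, evaluated at $(\beta_*,b_*)$. It is positive because the maximizer is unique.

For (3), $x\le x_c$ gives $S\le\beta(t_c)-\beta$ before $t_c$, and $S=0$ on the spinodal. ∎

Two natural diagnostics are therefore misleading. The PCD gradient tends to zero, since the final chains have moments $\mu$ and $q$. The susceptibility of the occupied lump also diverges at $t_c$, as it would at a critical point. Nevertheless, at equilibrium the machine generates only the lump that is rarer in the data.

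The table gives solutions of (7) for $\beta_{\mathcal D}=1.4$, a value used in [1]. Here $m_0\approx0.81$, and the maximum-likelihood parameters tend to $(\beta,b)=(1.4,0)$ in every row.

| Minority weight $1-p$ | $\beta_*$ | $b_*$ | $x_*$ | $y_*$ | $\rho_*$ |
|---|---|---|---|---|---|
| $0.1$ | $2.73$ | $-1.09$ | $0.80$ | $-1.00$ | $0.08$ |
| $0.3$ | $2.27$ | $-0.73$ | $0.75$ | $-0.99$ | $0.24$ |
| $\uparrow 0.5$ | $1.85$ | $-0.43$ | $0.68$ | $-0.98$ | $0.41$ |

The error survives as the imbalance disappears, because (7) becomes $x_*Y(x_*)=q$ when $\mu\downarrow0$. If we then let $\beta_{\mathcal D}\downarrow1$, the relations $Y\sim2x$ and $q\sim3(\beta_{\mathcal D}-1)$ give

$$\frac{\beta_*-1}{\beta_{\mathcal D}-1}\to\frac32,\qquad\rho_*\to\frac13 .$$

Nearly balanced, nearly critical data thus make the chains split in the ratio two to one.

**Extensions and limitations–** The theorem concerns one hidden node, aligned initial weights and an exact positive term of the gradient. The limit $N\to\infty$ is taken before $t\to\infty$, and the exactly symmetric case $\mu=0$ is excluded. The exponent 12 in (2) is not optimized. We have not treated larger learning rates or a bounded number of chains, for which we expect avalanches. We make no claim about the finite Binary-Binary machines of [1]. It would be natural to examine next whether the later transitions of the cascade are pinned in the same way.

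## 6 Conclusions

We have solved persistent training through its first transition for a machine that can represent its data exactly. Hysteresis determines the result. The bias must keep the majority lump marginally stable in order to move chains to the minority lump, and training ends with the bias still at that value. Within the range (2), more chains, longer runs and smaller learning rates all produce the same machine. The theory also suggests a test for real trainings: a PCD machine should be found at an edge of its hysteresis loop, where a very small field of one sign empties one of its lumps.

---

## A Geometry of the spinodal

We use $(x,\beta)$ as coordinates, with $b=\operatorname{artanh}x-\beta x$. Then $y$, $\nu$, $\eta$, $G$ and $S$ are smooth near the spinodal, and subscripts denote partial derivatives. Differentiating $\operatorname{artanh}y-\beta y=b$ gives

$$\big[(1-y^2)^{-1}-\beta\big]\,dy=S\,dx+(y-x)\,d\beta ,\tag{9}$$

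where the bracket is positive. Along the spinodal we have $S=0$ and $d\beta/dx=S_x=2x\beta^2$. Hence $y_x=0$ there, and $Y'=-S_x\,y_\beta>0$.

**Lemma A.1.** *On the spinodal, $r=Y/x$ satisfies $1<r<2$ and $0<Y'<r$. Moreover $r\to2$ as $x\to0$.*

*Proof.* The number $Y$ solves $\operatorname{artanh}x+\operatorname{artanh}Y=(x+Y)/(1-x^2)$. Expanding and dividing by $x+Y$ gives

$$\sum_{j\ge1}x^{2j}\big(a_j(r)-1\big)=0,\qquad a_j(r)=\frac{1+r^{2j+1}}{(2j+1)(1+r)}.$$

All terms are negative if $r\le1$. If $r\ge2$, all are nonnegative and some are positive. So $1<r<2$. As $x\to0$ we get $a_1(r)\to1$, that is, $r\to2$.

For $r>1$, each $a_j$ increases with $r$. The function $n\mapsto1+r^n-n(1+r)$ is strictly convex and vanishes at $n=1$. So the sequence $a_j-1$ changes sign once, from negative to positive, say at $j_0$. At a root,

$$\sum_j jx^{2j}(a_j-1)=\sum_j(j-j_0)x^{2j}(a_j-1)>0 .$$

The series therefore increases in both $x$ and $r$ at a root. Hence $r'<0$, and $Y'=r+xr'<r$. ∎

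**Lemma A.2.** *Consider a point of the spinodal with $\rho=\rho_s(x)\ge0$ and $\nu=\nu_s(x)>0$. Then $\rho<1$, and at this point:*

1. $\partial_x\big(\eta+x_s(\beta)\nu\big)<0$;
2. $G_x+S_xG_\beta<0$*, and hence* $\rho_s'(x)>0$;
3. *there is $V\in\mathbb R$ such that* $-V(G_x+VS_x)+\nu(G_\beta-V)>0$.

*Proof.* Put $a=1-\rho$, $\sigma=4\beta x^2$, $A=(1+\sigma)a$ and $D=\rho Y'(\sigma r-1)$. The equation $G=0$ reads $a-\rho r=\nu+\mu/x$. By Lemma A.1,

$$0\le\rho Y'\le\rho r<a-\nu .\tag{10}$$

In particular $a>\nu>0$. Direct differentiation of (4), using (9), gives

$$\partial_x(\eta+x_s\nu)=-A,\qquad G_x=\nu-A,\qquad S_xG_\beta=\tfrac12\sigma\nu-D .$$

This proves (1). For (2), write

$$G_x+S_xG_\beta=(\nu-a+\rho Y')+\sigma(\nu/2-a)-\sigma r\rho Y',$$

which is negative by (10). The left side is the derivative of $G$ along the spinodal at fixed $\rho$. Since $B>0$, it follows that $\rho_s'>0$.

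For (3), choose $V=(A-2\nu)/(2S_x)$. The expression in (3) then equals $\Delta/(4S_x)$, where

$$\Delta=(A-2\nu)^2+2\sigma\nu^2-4\nu D.$$

If $\sigma r\le1$, then $D\le0$ and $\Delta>0$. Otherwise (10) and $r<2$ give $D\le(a-\nu)(2\sigma-1)$. Using $(1+\sigma)^2\ge4\sigma$, we obtain

$$\Delta\ge(1+\sigma)^2a^2-12\sigma a\nu+10\sigma\nu^2\ge\sigma\big[(2a-3\nu)^2+\nu^2\big]>0.\qquad∎$$

Since $\rho_s(x_c)=0$, part (2) shows that $\rho_s$ stays nonnegative on $[x_c,x_*)$. The lemma therefore applies on this whole interval.

## B Estimates on the persistent chains

We work up to training time $t_{\max}+1$. Constants $c,C$ may depend on this horizon and on $\mu,q,w_0$. By (1), all parameters are bounded and change by at most $C\epsilon$ per update.

### B.1 Reduction to two parameters

Fix two sites and put $\delta=(w_i-w_j,\,b_i-b_j)$. We claim that the conditional mean of an increment of $\delta$ is at most $C\epsilon|\delta|$. We use the identity

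$$(v_i-v_j)(w_iv_i+w_jv_j)=(w_i-w_j)(1-v_iv_j).$$

Together with permutation invariance, it gives the claim for the data terms. For the chain terms, condition on the last hidden value $h$. The spins are then independent, and the means of $v_i$ and $v_j$ differ by at most $C(1+|h|)|\delta|$. The same identity and $\mathbb E|h|\le C$ give the claim.

The martingale part of $\delta$ has increments bounded by $C\epsilon$. By the maximal Azuma inequality, it stays below $\sqrt{\epsilon N}$ except with probability $Ce^{-cN}$. Gronwall's lemma and a union bound now show that all pairs satisfy $|\delta|\le N^{-5}$ throughout training, with probability tending to one. We may assume that this always holds, by resetting the parameters to their site averages if it fails.

Let $\sqrt\beta$ and $b$ be these averages, and write $\theta^N=(\beta,b)$. Each update satisfies, uniformly,

$$\Delta\beta=\epsilon\big[2\beta(q-\langle m^2\rangle_{\rm ch})+o(1)\big],\qquad \Delta b=\epsilon\big[\mu-\langle m\rangle_{\rm ch}+o(1)\big].\tag{11}$$

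In particular, $\theta^N$ stays in a compact subset of $(0,\infty)\times\mathbb R$.

Define the *frozen chain* $P_\theta$ as follows. From $m\in[-1,1]$, it moves to the average $m'$ of $N$ independent spins with mean $\tanh(\beta m+b+\sqrt{\beta/N}\,Z)$, where $Z$ is a standard Gaussian. Set $L=N^2$.

**Lemma B.1.** *Condition on the past, and let $\theta$ be the current value of $\theta^N$. The probability of any path of magnetizations of one or two PCD chains, over at most $4L$ steps, is $1+o(1)$ times its probability for independent copies of $P_\theta$. The same comparison holds between $P_\theta$ and $P_{\theta'}$ when $|\theta-\theta'|\le N^{-5}$.*

*Proof.* Changing every parameter by $O(N^{-5})$ changes the log-density of $(h,\mathbf v')$ given $\mathbf v$ by $O(N^{-4}(1+|h|))$. Every $\mathbf v'$ has probability at least $e^{-CN}$. For a large constant $C_0$, the region $|h|>C_0$ thus contributes a relative amount at most $e^{-N}$. So one-step probabilities change by a factor $1+O(N^{-4})$.

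During $4L$ steps the parameters move by $O(\epsilon L)=O(N^{-10})$. Given the past, distinct chains step independently. Multiplying the one-step bounds proves the lemma. ∎

### B.2 The frozen chain

The kernel $P_\theta(m,\cdot)$ is stochastically increasing in $m$ and in $b$. The noise $X=m'-T_\theta(m)$ satisfies

$$\mathbb P(|X|>u)\le4e^{-cNu^2},\qquad \mathbb EX=O(1/N),\qquad \mathbb EX^2\ge c/N,\qquad \mathbb E|X|^3=O(N^{-3/2}).\tag{12}$$

For a sufficiently large fixed $\lambda$, it follows that $\mathbb Ee^{\pm\lambda X}\ge1+1/N$ for large $N$.

Suppose $b<0$. Let $z(\theta)$ be the largest positive fixed point of $T_\theta$, or $0$ if there is none. We say that a chain *dies* when it first reaches $m\le0$. Let $g_j(\theta)$ be the probability that the frozen chain started at $1$ dies within $jL$ steps.

**Lemma B.2.** *For $b<0$ and any positive starting point, the frozen chain satisfies the following.*

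1. *It stays in $(0,z)$ for $L$ steps with probability at most $e^{-cN}$.*
2. *It dies within $4L$ steps with probability at least $g_4(\theta)$.*
3. *It dies at one of the steps $L+1,\dots,2L$ with probability at most $2g_3(\theta)+e^{-cN}$.*

*Proof.* (1) Let $u$ be the smallest positive fixed point. Then $T_\theta(m)\le m$ on $(0,u]$ and $T_\theta(m)\ge m$ on $[u,z]$. The bounded function $e^{\lambda|m-u|}$ therefore has drift at least $1/N$ on $(0,z)$. The expected exit time is at most $CN$ from every starting point. Iterating Markov's inequality proves (1).

(2) This follows from monotonicity.

(3) On $(z,1]$ the function $e^{-\lambda m}$ has drift at least $c/N$. So the chain started at $1$ reaches $[-1,z]$ within $L$ steps with probability at least $1/2$. If $z=0$, then $g_3\ge1/2$ and there is nothing more to prove. Otherwise, monotonicity shows that a chain started anywhere in $[z,1]$ dies within $2L$ steps with probability at most $2g_3$. By (1), a chain that survives its first $L$ steps visits $[z,1]$ during them, up to an event of probability $e^{-cN}$. The strong Markov property finishes the proof. ∎

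### B.3 A typical event

Fix $t_-<t_c$ such that the limiting trajectory has $\beta>1$ and $b<0$ on $[t_-,t_c]$. From training time $t_-$ on, divide the Gibbs steps into blocks of length $L$, and count deaths from that time. A block lasts a training time $\omega=L\epsilon/k\le N^{-10}$. Let $\theta_j=(\beta_j,b_j)$ be the parameters at the start of block $j$, and let $\alpha_j$ be the fraction of chains then alive.

**Lemma B.3.** *With probability tending to one, the following hold with uniform $o(1)$ errors.*

- **(T1)** *Every step of every chain satisfies $m'=T_{\theta^N}(m)+o(1)$.*
- **(T2)** *If $b_j<0$, no chain spends all of block $j$ in $(0,z(\theta_j))$.*
- **(T3)** $\sum_{j:\,b_j<0}\alpha_j\,g_4(\theta_j)\le5$.
- **(T4)** *If $b_j<0$ for $j_1\le j\le j_2$, the fraction of chains dying in blocks $j_1+1,\dots,j_2+1$ is at most $3\sum_{j=j_1}^{j_2}g_3(\theta_j)+o(1)$.*

*Proof.* By (2), there are $e^{o(N)}$ steps in total. So (T1) and (T2) follow from (12), Lemmas B.1 and B.2, and a union bound.

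For (T3), let $A_j^n$ be the event that $b_j<0$ and chain $n$ dies in blocks $j,\dots,j+3$. Let $\pi_j^n$ be its conditional probability at the start of block $j$. Each chain realizes at most four of these events, so $\mathbb E\sum_j\pi_j^n\le4$.

Within each residue class of $j$ modulo 4, the partial sums of $R^{-1}\sum_n(1_{A_j^n}-\pi_j^n)$ form a martingale. By Lemma B.1, the conditional covariance of $1_{A_j^n}$ and $1_{A_j^{n'}}$ is at most $o(1)\pi_j^n$ when $n\ne n'$. The martingale therefore has second moment at most $4/R+o(1)$. By Doob's inequality, it tends to zero uniformly in probability. Lemmas B.1 and B.2(2) now give (T3).

The same argument applies to the events "$b_j<0$ and chain $n$ dies in block $j+1$". Together with Lemma B.2(3), it gives (T4). ∎

## C Limit points of the training

It suffices to prove convergence along an arbitrary sequence of realizations satisfying (11) and (T1)–(T4). The rest of the proof is deterministic, apart from estimates on the frozen chain.

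Let $\rho^N(t)$ be the fraction of chains that have died by time $t$. By the Arzelà–Ascoli and Helly theorems, we may pass to a subsequence with two properties. First, $\theta^N$ converges uniformly to a Lipschitz path $\theta$. Second, $\rho^N$ converges to a nondecreasing function $\rho$ at its continuity points.

**Before $t_c$.** Initially $T_\theta$ is a contraction. By (T1), all chains come within $o(1)$ of its fixed point after a training time $o(1)$.

At every later time before $t_c$, the fixed point $x$ of (3) is nondegenerate and attracting. It has a neighborhood that $T_\theta$ contracts strictly into itself for all nearby parameters. By (T1), chains in this neighborhood stay there and track the fixed point within $o(1)$. Equation (11) and uniqueness for (3) then show, by continuation in time, that $\theta$ follows (3) up to $t_c$. Also $\rho=0$ before $t_c$.

**After $t_-$.** As long as $\beta>1$ and $b<0$, the limit has the following properties.

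- **(P1)** If $d(t)<0$, then $\rho(t)=1$. At each continuity point of $\rho$, the empirical law of the chains converges to $(1-\rho)\delta_x+\rho\delta_y$. Hence (4) holds for almost every $t$.
- **(P2)** The function $\rho$ is constant on every open interval on which $d>0$.

To prove them, first note that dead chains remain negative and are attracted to $y$. This follows from (T1) and $T_\theta(0)<0$. For the living chains there are three cases.

- If $d<0$, then $T_\theta(m)<m$ on $[0,1]$, and every chain dies within a bounded number of steps.
- If $d=0$, fix a small $\kappa>0$. For nearby parameters, chains above $x_s+\kappa$ fall below that level within a bounded number of steps and stay below it. Chains below $x_s-\kappa$ die within a bounded number of steps. Chains that survive a short interval around $t$ are thus within $\kappa$ of $x_s$ at time $t$.
- If $d>0$, then (T2) shows that within one block each living chain either dies or visits $[z,1]$. In the second case it is attracted to $x=z$, and it remains trapped while $d$ stays bounded away from zero.

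The last case proves (P2). At a continuity point of $\rho$, the fraction dying in a short interval around $t$ is arbitrarily small, so the three cases give the asserted empirical law. Bounded convergence in (11) gives (4).

## D Absence of avalanches

**Proposition D.1.** *Suppose $\theta(t_1)$ lies on the spinodal and $G=0$ there for $\rho=\rho(t_1-)$. Then $\rho(t_1+)=\rho(t_1-)$.*

The idea is to compare the passage toward the spinodal with the passage away from it. The first is arbitrarily slow and has a bounded cumulative death rate. If an avalanche began, the second would sweep through the same rates much faster, and so it could kill very few chains.

*Proof.* Let $\beta_1,x_1,y_1$ be the values at $t_1$, and write $\rho_\pm=\rho(t_1\pm)$. Suppose that $\rho_+=\rho_-+2\delta$ with $\delta>0$. Define the normal coordinate

$$\ell(\theta)=b+x_1\beta .$$

Fix a small $\kappa>0$. Below, $C$ and $C_1$ do not depend on $\kappa$. Choose a ball $U$ around $\theta(t_1)$, of radius at most $\kappa$, on which

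- $T_\theta(m)-m\le-c_\kappa$ for $m\in[y_1+\kappa,\,x_1-\kappa]\cup[x_1+\kappa,\,1]$;
- $T_\theta(m)-m\ge c_\kappa$ for $m\in[-1,\,y_1-\kappa]$.

*Step 1: comparison of death rates.* Let $\gamma(\theta)$ be the probability that the frozen chain started at $x_1+\kappa$ reaches $[-1,x_1-\kappa]$ within $3L$ steps. Monotonicity and (12) give, on $U$,

$$g_3\le\gamma\le g_4+e^{-c_\kappa N}.\tag{13}$$

For the second inequality, the passages from $1$ to below $x_1+\kappa$, and from below $x_1-\kappa$ to death, each take a bounded number of steps, up to exponentially small probability.

For $\theta,\theta'\in U$ we claim that

$$\ell(\theta')-\ell(\theta)\ge2\kappa|\beta'-\beta|\quad\Longrightarrow\quad\gamma(\theta')\le\gamma(\theta)+e^{-c_\kappa N}.\tag{14}$$

Couple the two chains using the same Gaussians and the same uniform variables for the spins. If their current positions are $m$ and $\tilde m$, the arguments of $\tanh$ differ by

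$$\beta'(\tilde m-m)+\ell(\theta')-\ell(\theta)+(\beta'-\beta)(m-x_1)+(\sqrt{\beta'}-\sqrt\beta)\,Z/\sqrt N .$$

Up to exponentially small probability, we have $|Z|\le\kappa\sqrt N$ and $m\le x_1+\kappa$ at all $3L$ steps. While $m>x_1-\kappa$ and $\tilde m\ge m$, the displayed difference is then nonnegative. The order of the chains is preserved until the $\theta$-chain reaches $[-1,x_1-\kappa]$, which proves (14).

*Step 2: the normal velocity.* Choose $\tau>0$ so small that $\theta^N$ is well inside $U$ on $[t_1-2\tau,t_1+2\tau]$ and $\rho(t_1-2\tau)\ge\rho_--\kappa$. By (T1), all chains lie in $[y_1-\kappa,x_1+\kappa]$ during $[t_1-\tau,t_1+\tau]$. Each dead chain comes within $\kappa$ of $y_1$ after a bounded number of steps.

Put $\phi(m)=m+2\beta_1x_1m^2$. By (5), $\phi(m)\le\phi(x_1)$ on $[y_1,x_1]$, and $\phi(x_1)-\phi(y_1)=B$. Let $\rho'$ be the fraction of chains within $\kappa$ of $y_1$. Equation (11) and the hypothesis $G=0$ give

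$$\Delta\ell=\epsilon\big[\mu+2\beta_1x_1q-\langle\phi\rangle_{\rm ch}+O(\kappa)\big]\ge\epsilon\big[B(\rho'-\rho_-)-C\kappa\big].$$

Let $J$ be the first block at whose start the dead fraction is at least $\rho_-+\delta$. Its starting time tends to $t_1$. We conclude that $\Delta\ell\ge-C\kappa\epsilon$ throughout $[t_1-\tau,t_1+\tau]$. From block $J+1$ to the end of that interval, $\Delta\ell\ge(B\delta-C\kappa)\epsilon$.

*Step 3: the two passages.* Set $\Gamma(s)=\gamma(\beta_J,b_J+s)$, which is nonincreasing in $s$. Let $n=\lfloor\tau/(2\omega)\rfloor$ and $M=\lfloor B\delta/(2C_1\kappa)\rfloor$.

Over $i$ blocks, $\beta$ changes by at most $C(\omega i+\epsilon)$. Combine this with Step 2 and (14). For a suitable $C_1$ and small $\kappa$, we get

$$\Gamma(C_1\kappa\omega i)\le2\gamma(\theta_{J-i})+e^{-c_\kappa N}\qquad(1\le i\le n),\tag{15}$$

$$\gamma(\theta_{J+i})\le2\,\Gamma(B\delta\omega i/2)+e^{-c_\kappa N}\qquad(1\le i\le n/M).\tag{16}$$

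The factors 2 absorb parameter shifts of size $O(\epsilon+\omega)$, by Lemma B.1. All the parameters compared lie in $U$ when $\tau$ is small.

Before block $J$, the living fraction exceeds $1-\rho_--\delta\ge\delta$. By (T3), (13) and (15), for large $N$,

$$\sum_{i=1}^n\Gamma(C_1\kappa\omega i)\le\frac{11}{\delta}.\tag{17}$$

The exponential errors are negligible because there are only $e^{o(N)}$ blocks.

By Lemma B.1, each of the first $N$ terms of (17) is at least $\Gamma(0)/2$. Hence $\Gamma(0)=O(1/N)$, and $\gamma(\theta_j)=o(1)$ for $j=J-2,J-1,J$. Since $\Gamma$ is nonincreasing,

$$\sum_{1\le i\le n/M}\Gamma(B\delta\omega i/2)\le\sum_{1\le i\le n/M}\Gamma(C_1\kappa\omega Mi)\le\frac{11}{\delta M}.$$

By (T4), (13) and (16), the fraction dying from block $J-1$ to block $J+\lfloor n/M\rfloor$ is at most $66/(\delta M)+o(1)$. At the start of this range the dead fraction is less than $\rho_-+\delta$. The range ends a fixed positive time after $t_1$. Therefore

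$$\rho_+\le\rho_-+\delta+\frac{66}{\delta M}.$$

As $\kappa\to0$ we have $M\to\infty$, which contradicts $\rho_+=\rho_-+2\delta$. ∎

## E Proof of Theorem 2

Let $t_0$ be the last time up to which $\theta$ agrees with the limiting trajectory. By SI C, $t_0\ge t_c$. Suppose that $t_0\le t_{\max}$.

At $t_0$ the parameters lie on the spinodal, at a point $x_0\in[x_c,x_*)$, and $\rho(t_0-)=\rho_s(x_0)$. For $t_0=t_c$ this is Proposition 1. For $t_0>t_c$ it follows from (4), because $d=0$ on $[t_c,t_0]$.

By Proposition D.1, $\rho$ is continuous at $t_0$. On a short interval $I=[t_0,t_0+\tau]$, the pair $(\theta,\rho)$ therefore remains arbitrarily close to its value at $t_0$. In particular $\rho<1$ on $I$, so $d\ge0$ by (P1). We choose $I$ so short that $\nu>0$ and the strict inequalities of Lemma A.2 hold in the whole neighborhood visited, with one fixed $V$.

Define

$$E(t)=G\big(x_s(\beta(t)),\beta(t),\rho(t)\big).$$

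At a time when $d=0$, the one-sided derivatives of $d$ are $E(t\pm)$. Since $d\ge0$, this gives

$$E(t-)\le0\le E(t+).\tag{18}$$

Call a maximal subinterval of $I$ on which $d>0$ an *excursion*. By (P2), $\rho$ is constant on an excursion.

**An excursion starting at $t_1$ has $E(t_1+)>0$.** On the excursion, $x>x_s$. Lemma A.2(1) then gives $\dot d=\eta+x_s\nu\le E$. Moreover $E$ decreases, by Lemma A.2(2) and $\dot\beta>0$. If $E(t_1+)$ were zero, $d$ could not become positive.

**An excursion returning to the spinodal at $t_2$ has $E(t_2-)=0$.** On the excursion, consider $Q=G+VS$. It starts at $E(t_1+)>0$. At any zero of $Q$ we would have $\dot x=G/S=-V$, and hence

$$\dot Q=-V(G_x+VS_x)+\nu(G_\beta-V)>0$$

by Lemma A.2(3). So $Q$ has no first zero and stays positive. At $t_2$ we have $S=0$, so $E(t_2-)=Q(t_2-)\ge0$. Equality follows from (18).

**There are no excursions.** Suppose one starts at $t_1$. Then $E(t_1+)>0\ge E(t_1-)$, so $\rho$ jumps at $t_1$. In particular $t_1>t_0$. Proposition D.1 excludes $E(t_1-)=0$, so $E(t_1-)<0$. Then $d>0$ just before $t_1$, which makes $t_1$ the end of an earlier excursion. The previous paragraph gives $E(t_1-)=0$, a contradiction.

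Thus $d=0$ on $I$. Equation (4) gives $G=0$ almost everywhere, so $\rho=\rho_s(x)$ and $\dot\beta=\nu_s(x)$. By uniqueness for (8), $\theta$ follows the limiting trajectory beyond $t_0$. This contradicts the definition of $t_0$.

Every subsequential limit is therefore the limiting trajectory, and its function $\rho$ is continuous. The convergence of the individual weights and biases follows from SI B.1. The convergence of the chains follows from SI C. Finally, $\nu_s$ is smooth, positive on $[x_c,x_*)$ and zero at $x_*$, so $x(t)\to x_*$. Equations (6) and (8) give the stated values of $\beta_*$, $b_*$ and $\rho_*$. ∎
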